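# A Short Proof that Regional Verification Certifies Lyapunov Decrease for Lipschitz Black-Box Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an unknown vector field has a known Lipschitz bound, finitely many samples can prove that a $C^1$ function decreases along trajectories in a compact set. Hsieh, Waga and Suenaga showed that checking this region by region is as powerful as checking it on a $\delta$-cover. They also showed that a successful $\delta$-cover guarantees success on every convex hull of samples that lies in the domain and has diameter at most $\frac{\delta}{2}\sqrt{2(n+1)/n}$, where $n$ is the dimension. Their proof rests on Jung's theorem and a covering lemma.

We prove the same result by averaging over the vertices of the hull. The only geometry needed is the expansion of a square, and the admissible diameter grows to $\frac{3\sqrt2}{4}\delta$ in every dimension.

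As a complement, we give a short proof of the analytic center bound that they cite for termination, with exact centers and one cut per query. It yields a termination guarantee for a modified version of their synthesis loop, assuming linear templates and exact solvers.

## 1 Introduction

A Lyapunov function reduces a question about trajectories to inequalities at individual states. One of these inequalities involves the vector field, so it cannot be checked symbolically when the field is available only through evaluations. A Lipschitz bound closes this gap, because each evaluation then constrains the field nearby.

Zhou et al. [2] used this principle with evenly spaced samples. Hsieh, Waga and Suenaga [1] replaced the grid by a *regional verification condition*, so that Counterexample-Guided Inductive Synthesis (CEGIS) can request samples only where they are needed. Their main result, [1, Theorems 2–4], has two parts:

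- Decrease along trajectories, provability on a $\delta$-cover, and regional provability are equivalent.
- A proof on a $\delta$-cover transfers to every convex hull of samples whose diameter is below an explicit threshold.

The second part carries the difficulty. Its proof in [1] encloses the hull in a ball by Jung's theorem and deduces that every state has a nearby vertex. It then connects that vertex to a center of the $\delta$-cover by the triangle inequality.

Our observation is that no vertex has to be chosen. Write the state as a convex combination of the vertices, and average their upper bounds with the same weights. One identity then controls the mean distance to the state and to the center. This loses less than the triangle inequality does, and the saving makes Jung's theorem unnecessary.

Our contributions are as follows:

1. We prove [1, Theorems 2–4] from the definitions, under the same hypotheses and with a larger threshold (Theorems 1 and 2). The new argument is the proof of Theorem 2. The proof of Theorem 1 streamlines the one in [1].
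2. We prove the query bound that [1, Theorem 1] quotes from Goffin, Luo and Ye [3], for exact centers and one cut per query (Theorem 3).
3. For linear templates and exact solvers, we give a CEGIS loop that finds a Lyapunov function or shows that the $\delta$-provable Lyapunov functions contain no parameter ball of a prescribed radius (Theorem 4). This loop modifies [1, Algorithm 1]. We do not claim the guarantee for the unmodified algorithm.

**Paper Organization.** Section 2 fixes the setting. Section 3 states the main result. Sections 4 and 5 treat learning and termination, and are not needed for the main result. Section 6 concludes, and Appendix A contains the complete proofs of Theorems 1–3.

### 1.1 Related Works

**Table 1.** Comparison of proofs of the convex hull theorem.

| Approach | Geometric ingredients | Admissible diameter |
|---|---|---|
| Hsieh et al. [1] | Jung's theorem, variance identity, covering lemma | $\frac{\delta}{2}\sqrt{2(n+1)/n}\le\delta$ |
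| This paper | Variance identity | $\frac{3\sqrt2}{4}\delta\approx1.06\,\delta$ |

**Sampling-Based Lyapunov Stability.** Verification on $\delta$-covers appears in [4] for known dynamics and in [2] for unknown dynamics. Tacchi et al. [5] certify piecewise affine Lyapunov functions from a fixed dataset and a Lipschitz bound. The closest work is [1], whose definitions we use. We know of no other proof of its convex hull theorem.

The variance identity is classical. It already underlies the covering lemma of [1], which is credited there to [6]. Its pairwise form is a familiar step in proofs of Jung's theorem (see [7] for that theorem). What we add is to apply it at the center of the $\delta$-cover and to average the verification condition itself.

**CEGIS of Lyapunov Functions.** Cutting planes give termination for known dynamics in [8, 9]. Our proof of Theorem 3 retains the potential and the determinant estimate of [3], which builds on Nesterov [10]. The usual accounts [3, 11] measure a cut in the local norm of the barrier. We instead apply Taylor's theorem with a Hessian bound valid on the whole polytope, in the manner of logarithmic regret analyses [12]. Ye [13] treats several cuts through the same center.

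## 2 Preliminaries

**Notations.** Norms are Euclidean, and $\mathcal B_r(c)$ is the closed ball of radius $r$ about $c$. A *domain* is open and connected, and a *region* is compact and connected. *Weights* are nonnegative numbers with sum $1$.

### 2.1 Lipschitz Bounds and Lyapunov Functions

Consider the system
$$\dot x=f(x),\qquad f(0)=0, \tag{1}$$
where $f$ has Lipschitz bound $L>0$ on a domain $\mathcal D\subseteq\mathbb R^n$. Each region $\mathcal R\subseteq\mathcal D$ comes with a Lipschitz bound $L_{\mathcal R}\le L$ for $f$ on $\mathcal R$. The choice $L_{\mathcal R}=L$ is always allowed. The region of interest is a nonempty compact set $\mathcal X\subseteq\mathcal D\setminus\{0\}$.

**Definition 1 (Lyapunov Function).** A $C^1$ function $V:\mathbb R^n\to\mathbb R$ is a *Lyapunov function* if
$$V(0)=0\quad\text{and}\quad V(x)>0\quad\text{for all }x\in\mathcal X, \tag{2}$$
$$\nabla V(x)\cdot f(x)<0\quad\text{for all }x\in\mathcal X. \tag{3}$$

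Throughout, $V$ is $C^1$ and $M$ is any number with $M\ge\max_{\mathcal X}\|\nabla V\|$. For $p,q\in\mathcal D$, the Cauchy–Schwarz inequality gives
$$\nabla V(x)\cdot f(p)\le\nabla V(x)\cdot f(q)+\|\nabla V(x)\|\,L\,\|p-q\|. \tag{4}$$
When $p,q\in\mathcal R$, the same holds with $L_{\mathcal R}$ in place of $L$.

### 2.2 Cutting Planes and Analytic Centers

The analytic center cutting-plane method (ACCPM) searches for a point of a set $\Gamma\subseteq[-\frac12,\frac12]^d$. It starts from $\mathcal H_0=(-\frac12,\frac12)^d$. After $j$ cuts $s_0,\dots,s_{j-1}$, it holds the polytope $\mathcal H_j=\mathcal H_0\cap\bigcap_{l<j}\{s_l>0\}$. If this is nonempty, it queries the *analytic center* $\bar\theta_j$, which is the unique maximizer on $\mathcal H_j$ of
$$F_j(\theta)=\sum_{i=1}^d\Big(\ln(\tfrac12+\theta_i)+\ln(\tfrac12-\theta_i)\Big)+\sum_{l<j}\ln s_l(\theta).$$

**Definition 2 (Cut).** A *cut* at $\bar\theta_j$ is a function $s_j(\theta)=b_j-a_j\cdot\theta$ with $\|a_j\|=1$, $s_j(\bar\theta_j)\le0$, and $s_j>0$ on $\Gamma$.

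The oracle either accepts the center or returns one cut. Given $\gamma>0$, let $K$ be the least positive integer $k$ with
$$\frac{\gamma^2}{d}\ge\frac{\frac12+2d\ln\big(1+\frac{k+1}{8d^2}\big)}{2d+k+1}. \tag{5}$$
It exists because the right side tends to $0$. Inequality (5) defines the iteration limit in [1].

## 3 Black-Box Regional Verification

We recall the two verification conditions of [1] and then compare them.

### 3.1 The Condition on a $\delta$-Cover

**Definition 3 ($\delta$-Provability).** Let $\delta>0$. A *$\delta$-cover* is a finite set $C\subset\mathcal D$ with $\mathcal X\subseteq\bigcup_{c\in C}\mathcal B_\delta(c)$. The function $V$ is *$\delta$-provably decreasing* if some $\delta$-cover $C$ satisfies
$$\nabla V(x)\cdot f(c)<-2ML\delta\qquad\text{for all }c\in C,\ x\in\mathcal B_\delta(c)\cap\mathcal X. \tag{6}$$

### 3.2 The Regional Condition for Arbitrary Samples

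**Definition 4 (Regional Verification Condition).** For sampled states $x_1,\dots,x_m$ in a region $\mathcal R\subseteq\mathcal D$, put
$$\mathit{LieUB}_j(x)=\nabla V(x)\cdot f(x_j)+\|\nabla V(x)\|\,L_{\mathcal R}\,\|x-x_j\|.$$
The function $V$ is *regionally decreasing* in $\mathcal R$, witnessed by these samples, if
$$\min_j\mathit{LieUB}_j(x)<0\qquad\text{for all }x\in\mathcal R\cap\mathcal X. \tag{7}$$

**Theorem 1 (Equivalence; [1, Theorems 2 and 3]).** *In the setting of Section 2.1, the following are equivalent:*

- *(a) $V$ satisfies Condition (3).*
- *(b) $V$ is $\delta$-provably decreasing for some $\delta>0$.*
- *(c) Finitely many regions in $\mathcal D$ cover $\mathcal X$, and $V$ is regionally decreasing in each, witnessed by some samples.*

*Proof.* Inequality (4) turns either sampled condition into (a). Conversely, compactness gives (3) a uniform margin, and one cover by small balls then serves for both (b) and (c). See Appendix A.1. ∎

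**Theorem 2 (Convex Hulls).** *In the setting of Section 2.1, let $V$ be $\delta$-provably decreasing. Let $\mathcal R=\operatorname{conv}\{x_1,\dots,x_m\}\subseteq\mathcal D$ satisfy $\operatorname{diam}\mathcal R\le\frac{3\sqrt2}{4}\delta$. Then, for all weights $\lambda_j$ such that $x=\sum_j\lambda_jx_j$ lies in $\mathcal X$,*
$$\sum_j\lambda_j\,\mathit{LieUB}_j(x)<0. \tag{8}$$
*In particular, $V$ is regionally decreasing in $\mathcal R$, witnessed by $x_1,\dots,x_m$.*

*Proof.* On average, the vertices lie within $\frac34\delta$ of $x$ and within $\frac54\delta$ of a center covering $x$. These distances add up to the $2\delta$ allowed by (6). See Appendix A.2. ∎

Since $\frac{\delta}{2}\sqrt{2(n+1)/n}\le\delta<\frac{3\sqrt2}{4}\delta$ for every $n\ge1$, Theorem 2 contains [1, Theorem 4]. The number of vertices is arbitrary, and they need not lie in $\mathcal X$.

## 4 Learning with Analytic Centers

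**Theorem 3 (Query Bound).** *Let $\Gamma\subseteq[-\frac12,\frac12]^d$ contain a ball of radius $\gamma>0$. Suppose that ACCPM, with exact centers and one cut per query, receives $k\ge1$ cuts. Then*
$$(2d+k)\frac{\gamma^2}{d}\le\frac12+\frac d2\ln\Big(1+\frac{k}{8d^2}\Big), \tag{9}$$
*and $k$ does not satisfy (5).*

*Proof.* The ball bounds $\max F_k$ from below. Taylor's theorem bounds the change in this maximum at each cut, and a determinant sums these bounds. See Appendix A.3. ∎

Thus $K$ cuts prove that $\Gamma$ contains no ball of radius $\gamma$. It matters that the barrier contains only the faces of the cube and the cuts.

**Example 1 (Redundant Constraints).** Let $d=1$ and $\Gamma=(-\frac12,0)$, and add $N$ more copies of $\ln(\frac12+\theta)$ to the barrier. Answer each center $\bar\theta_j$ with the constraint $\theta<\bar\theta_j$. With $\bar\theta_{-1}=\frac12$, stationarity at $\bar\theta_j$ gives
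$$N<\frac{N+1}{\frac12+\bar\theta_j}=\sum_{l=-1}^{j-1}\frac1{\bar\theta_l-\bar\theta_j}\le\frac{j+1}{\bar\theta_{j-1}-\bar\theta_j}.$$
So $\bar\theta_{j-1}-\bar\theta_j<(j+1)/N$. For $N=k(k+1)$, the first $k$ centers are positive, and all $k$ answers are valid cuts. Hence no bound in terms of $d$ and $\gamma$ alone survives arbitrary extra barrier terms.

## 5 Black-Box CEGIS

### 5.1 A Synthesis Loop with One Cut per Round

We make three assumptions.

1. *Linear template.* Candidates have the form $V_\theta(x)=\theta\cdot\phi(x)$, where $\phi:\mathbb R^n\to\mathbb R^d$ is $C^1$ and $\phi(0)=0$.
2. *Exact solvers.* Emptiness of polytopes and analytic centers are computed exactly. Conditions (2) and (7) are decided exactly, with a violating state returned on failure.
3. *Shrinking cells.* A *cell* is a convex hull of finitely many sampled states that lies in $\mathcal D$. We start with finitely many cells covering $\mathcal X$. *Splitting* replaces a cell by finitely many cells with the same union, each with diameter at most $\rho$ times the original, for a fixed $\rho<1$.

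For example, small cubes with sampled corners satisfy the third assumption when split by halving every side.

**Algorithm 1.** Given $\delta,\gamma>0$, perform the following round $K$ times, and then answer "none".

1. If the current polytope is empty, answer "none". Otherwise let $\bar\theta$ be its analytic center.
2. If $V_{\bar\theta}(x)\le0$ for some $x\in\mathcal X$, set $h(\theta)=-V_\theta(x)$ and go to Step 6.
3. If $\nabla V_{\bar\theta}(x)\cdot f(x)\ge0$ for some sampled $x\in\mathcal X$, set $h(\theta)=\nabla V_\theta(x)\cdot f(x)$ and go to Step 6.
4. If $V_{\bar\theta}$ satisfies (7) in every cell, return it. Otherwise take a cell $\mathcal R=\operatorname{conv}\{x_j\}$ and weights such that $x=\sum_j\lambda_jx_j\in\mathcal X$ violates (7). If $\operatorname{diam}\mathcal R>\frac{3\sqrt2}{4}\delta$, sample $f(x)$, split $\mathcal R$, and go to Step 3.
5. Choose a unit vector $v$ with $\nabla V_{\bar\theta}(x)\cdot v=\|\nabla V_{\bar\theta}(x)\|$, and set
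$$h(\theta)=\nabla V_\theta(x)\cdot\sum_j\lambda_j\big(f(x_j)+L_{\mathcal R}\|x-x_j\|\,v\big).$$
6. Add the single constraint $h(\theta)<0$ to the polytope.

### 5.2 Termination

Let $\Gamma_\delta$ be the set of $\theta\in\mathcal H_0$ for which $V_\theta$ satisfies (2) and is $\delta$-provably decreasing. The bound $M$ may depend on $\theta$.

**Theorem 4 (Termination).** *Under the assumptions of Sections 2.1 and 5.1, Algorithm 1 stops after finitely many samples and at most $K$ candidates. It either returns a Lyapunov function or answers "none", in which case $\Gamma_\delta$ contains no ball of radius $\gamma$. If Step 5 was never used, the latter conclusion holds for the set of all $\theta\in\mathcal H_0$ that give Lyapunov functions.*

*Proof.* Diameters shrink geometrically under splitting, and cells below the threshold are never split. Hence only finitely many splits occur, and every round ends. A returned candidate satisfies (2) by Step 2 and (3) by Theorem 1.

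Each $h$ is linear in $\theta$. We claim that $h(\bar\theta)\ge0$ and that $h<0$ on $\Gamma_\delta$. In Steps 2 and 3, the first inequality is the test itself. The second holds for all parameters of Lyapunov functions, and these include $\Gamma_\delta$ by Theorem 1.

In Step 5, $h(\theta)$ is at most the left side of (8) for $V_\theta$, with equality at $\bar\theta$. So $h(\bar\theta)\ge0$ because $x$ violates (7), and $h<0$ on $\Gamma_\delta$ by Theorem 2.

If the polytope becomes empty, which includes the case $h\equiv0$, then $\Gamma_\delta$ is empty. Otherwise each $-h$ is a positive multiple of a cut, and scaling does not move the center. After $K$ cuts, Theorem 3 excludes a ball of radius $\gamma$. If Step 5 was never used, the same reasoning applies to all Lyapunov parameters in $\mathcal H_0$. ∎

**Remark 1.** Our loop differs from [1, Algorithm 1] in three main ways.

- Only one violated constraint enters the barrier per round. In [1], every sample in $\mathcal X$ contributes two terms.
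- Cells shrink by a fixed factor. In [1], refinement inserts counterexamples into a Delaunay triangulation.
- A small failing cell produces a cut. In [1], it can end the run inconclusively.

The termination discussion in [1, Section 5.2] invokes the bound (5). Example 1 shows that this bound does not automatically extend to barriers with additional terms. The example concerns the oracle model, so we neither prove nor refute the guarantee for the algorithm of [1] as written.

## 6 Conclusion

For Lipschitz dynamics on a compact region of interest, the verification theorems of [1] follow from compactness, Cauchy–Schwarz and one variance identity. Averaging over the vertices removes Jung's theorem and enlarges the admissible diameter. For linear templates, it also turns a failure on a small cell into a linear cut. We leave open whether the iteration limit $K$ is valid for the learner and Delaunay refinement of [1].

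## References

1. Hsieh, C., Waga, M., Suenaga, K.: Certifying Lyapunov stability of black-box nonlinear systems via counterexample guided synthesis (extended version). arXiv:2503.00431 (2025)
2. Zhou, R., Quartz, T., De Sterck, H., Liu, J.: Neural Lyapunov control of unknown nonlinear systems with stability guarantees. NeurIPS 35, 29113–29125 (2022)
3. Goffin, J.-L., Luo, Z.-Q., Ye, Y.: Complexity analysis of an interior cutting plane method for convex feasibility problems. SIAM J. Optim. 6, 638–652 (1996)
4. Bobiti, R., Lazar, M.: A delta-sampling verification theorem for discrete-time, possibly discontinuous systems. HSCC (2015)
5. Tacchi, M., Lian, Y., Jones, C.: Robustly learning regions of attraction from fixed data. arXiv:2305.12813 (2023)
6. Mathematics Stack Exchange, https://math.stackexchange.com/q/4203164, as cited in [1]
7. Danzer, L., Grünbaum, B., Klee, V.: Helly's theorem and its relatives. Proc. Sympos. Pure Math. 7, 101–180 (1963)
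8. Ravanbakhsh, H., Sankaranarayanan, S.: Learning control Lyapunov functions from counterexamples and demonstrations. Auton. Robots 43, 275–307 (2019)
9. Chen, S., Fazlyab, M., Morari, M., Pappas, G.J., Preciado, V.M.: Learning Lyapunov functions for hybrid systems. HSCC (2021)
10. Nesterov, Y.: Complexity estimates of some cutting plane methods based on the analytic barrier. Math. Program. 69, 149–176 (1995)
11. Boyd, S., Vandenberghe, L., Skaf, J.: Analytic center cutting-plane method. EE364b notes, Stanford University (2008)
12. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. 69, 169–192 (2007)
13. Ye, Y.: Complexity analysis of the analytic center cutting plane method that uses multiple cuts. Math. Program. 78, 85–104 (1997)

## A Complete Proofs

The three proofs are independent of one another.

### A.1 Proof for Theorem 1

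Let $x\in\mathcal X$. Under (b), apply (4) with $p=x$ and with $q$ a center within $\delta$ of $x$. This gives $\nabla V(x)\cdot f(x)<-2ML\delta+ML\delta\le0$. Under (c), apply (4) in a region containing $x$. This gives $\nabla V(x)\cdot f(x)\le\min_j\mathit{LieUB}_j(x)<0$. So each of (b) and (c) implies (a).

Assume (a). By compactness, $\nabla V\cdot f\le-\beta$ on $\mathcal X$ for some $\beta>0$. Choose $\delta>0$ so small that $3ML\delta<\beta$ and that $\mathcal B_\delta(c)\subseteq\mathcal D$ for all $c\in\mathcal X$. Finitely many of these balls cover $\mathcal X$. For $x\in\mathcal B_\delta(c)\cap\mathcal X$, inequality (4) gives
$$\nabla V(x)\cdot f(c)\le-\beta+ML\delta<-2ML\delta,$$
which is (b). Now take each ball as a region, with its center as the only sample. Then $\mathit{LieUB}_1(x)\le\nabla V(x)\cdot f(c)+ML\delta<0$, which is (c). ∎

### A.2 Proof for Theorem 2

Put $\sigma^2=\sum_j\lambda_j\|x_j-x\|^2$. Since $\sum_j\lambda_j(x_j-x)=0$, expanding the square gives, for every point $p$,
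$$\sum_j\lambda_j\|x_j-p\|^2=\sigma^2+\|x-p\|^2. \tag{10}$$
Take $p=x_k$ and average over $k$ with the weights $\lambda_k$:
$$2\sigma^2=\sum_{j,k}\lambda_j\lambda_k\|x_j-x_k\|^2\le(\operatorname{diam}\mathcal R)^2\le\tfrac98\delta^2 .$$
Let $c$ be a center of the $\delta$-cover in (6) with $\|x-c\|\le\delta$. A mean is at most the root mean square. The last display and (10) at $p=c$ therefore give
$$\sum_j\lambda_j\|x_j-x\|\le\sigma\le\tfrac34\delta,\qquad \sum_j\lambda_j\|x_j-c\|\le\sqrt{\sigma^2+\delta^2}\le\tfrac54\delta .$$
By (4) with $p=x_j$ and $q=c$, and then by (6),
$$\sum_j\lambda_j\,\mathit{LieUB}_j(x)\le\nabla V(x)\cdot f(c)+ML\sum_j\lambda_j\big(\|x_j-c\|+\|x_j-x\|\big)<-2ML\delta+2ML\delta=0 .$$
This is (8). A negative average has a negative term, so (7) follows. ∎

### A.3 Proof for Theorem 3

Let $u$ be the center of the ball. Each of the $2d+k$ affine functions in $F_k$ is at least $\gamma$ at $u$. Hence $\bar\theta_0,\dots,\bar\theta_k$ exist, and $F_k(\bar\theta_k)\ge(2d+k)\ln\gamma$. Define
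$$B_j=8I+\frac1d\sum_{l<j}a_la_l^T,\qquad w_j=\sqrt{a_j^TB_j^{-1}a_j},\qquad \ell_j=d\ln\Big(1+\frac j{8d^2}\Big).$$

*One cut.* For $\theta\in\mathcal H_j$ and $l<j$, we have $0<s_l(\theta)\le a_l\cdot(\bar\theta_l-\theta)\le\sqrt d$. Also $(\frac12+t)^{-2}+(\frac12-t)^{-2}\ge8$ for $|t|<\frac12$. Therefore $-\nabla^2F_j\succeq B_j$ throughout $\mathcal H_j$.

For $j<k$, put $z=\bar\theta_j-\bar\theta_{j+1}$ and $r=\sqrt{z^TB_jz}$. Since $\nabla F_j(\bar\theta_j)=0$, Taylor's theorem gives $F_j(\bar\theta_{j+1})\le F_j(\bar\theta_j)-r^2/2$. Cauchy–Schwarz gives $0<s_j(\bar\theta_{j+1})\le a_j\cdot z\le w_jr$. As $\ln r-r^2/2\le-\frac12$, we obtain
$$F_{j+1}(\bar\theta_{j+1})\le F_j(\bar\theta_j)+\ln w_j-\tfrac12 .$$

*All cuts.* Summing from $F_0(\bar\theta_0)=2d\ln\frac12$ gives
$$(\gamma^2)^{2d+k}\le\big(\tfrac14\big)^{2d}\prod_{j<k}\frac{w_j^2}{e}.$$
The AM–GM inequality for these $2d+k$ factors yields
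$$(2d+k)\frac{\gamma^2}d\le\frac12+\frac1e\sum_{j<k}\frac{w_j^2}d. \tag{11}$$

Since $B_j\succeq8I$, we have $w_j^2/d\le\frac18$. For $0\le t\le\frac18$, the bound $\ln(1+t)\ge t/(1+t)$ gives $t\le\frac98\ln(1+t)$. Moreover, $\det B_{j+1}=(1+w_j^2/d)\det B_j$. By AM–GM for the eigenvalues of $B_k$, whose sum is $8d+k/d$,
$$\sum_{j<k}\frac{w_j^2}d\le\frac98\ln\frac{\det B_k}{8^d}\le\frac98\,\ell_k .$$
Substituting in (11) proves (9), because $\frac9{8e}<\frac12$.

*Comparison with (5).* We have $\gamma\le\frac12$ and $\ell_{k+1}\ge\ell_2\ge\frac d{4d^2+1}\ge\frac1{5d}$. Thus $\gamma^2/d\le\frac1{4d}<\frac32\ell_{k+1}$. Adding this to (9) gives
$$(2d+k+1)\frac{\gamma^2}d<\frac12+2\ell_{k+1},$$
which is the negation of (5). ∎
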